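\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{center}
{\Large\bf Recovering the noise from the Fisher information of a partially observed Ornstein--Uhlenbeck process}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a partially observed Ornstein--Uhlenbeck model, Brownian, fractional and mixed fractional noises give the same Fisher information rate for the drift. We ask which noises give the same Fisher information on a \emph{finite} interval. For a class containing all finite mixtures of fractional Brownian motions, we prove that this function of the drift determines the noise up to a constant factor and Krein duality. For any other non-deterministic, non-differentiable Gaussian noise with stationary increments, this holds for all but countably many values of the observation gain.

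The result fails under full observation: there, infinitely many noises generate exactly the mixed fractional experiment. We also solve the filtering Riccati equation and find the constant term through which the noise enters the information on long intervals.
\end{abstract}

\section{Introduction}

The colour of the noise tends to disappear from the asymptotic theory of Ornstein--Uhlenbeck drift estimation. Under full observation, Kleptsyna and Le Breton \cite{KLB} found the Brownian asymptotic variance for a fractional Brownian motion (fBm) $B^H$. Chigansky and Kleptsyna \cite{CK} found it again for the mixed fBm $B^{1/2}+B^H$.

The partially observed model is
\begin{equation}\label{eq:model}
\begin{cases}
\dd X_t=-\vt X_t\,\dd t+\dd V_t,\\
\dd Y_t=\mu X_t\,\dd t+\dd W_t,
\end{cases}
\qquad X_0=Y_0=0,\quad t\in[0,T].
\end{equation}
Here $W$ is an independent copy of $V$, the gain $\mu\ne0$ is known, and $\vt>0$ is estimated from $Y$. Brouste and Kleptsyna \cite{BK}, for fBm, and Cai \cite{Cai}, for mixed fBm, obtained the Kalman--Bucy information rate
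\[
\mathcal I(\vt)=\frac1{2\vt}-\frac{2\vt}{\alpha(\alpha+\vt)}+\frac{\vt^2}{2\alpha^3},
\qquad \alpha=\sqrt{\vt^2+\mu^2}.
\]
Later work includes coupled Brownian systems \cite{GG}. Besides these asymptotic coincidences there is an exact one. Jost's transformation \cite{Jost} turns the fractional model with index $H$ into the one with index $1-H$, and such a reduction is how $H<1/2$ is treated in \cite{BK}.

We classify the exact coincidences. Let $I_T^V(\vt)$ be the Fisher information in $(Y_t)_{t\le T}$. \emph{For which noises $U$ is $I^U_T=I^V_T$?} We know of no earlier work on this inverse problem.

By a \emph{noise} we mean a centred Gaussian process with stationary increments and variance
\[
v(t)=\E V_t^2=\frac1\pi\int_\R\frac{1-\cos\lambda t}{\lambda^2}\,\sigma(\dd\lambda),
\]
where the even measure $\sigma$ and the density $\sigma'$ of its absolutely continuous part satisfy
\begin{equation}\label{eq:class}
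\int\frac{\sigma(\dd\lambda)}{1+\lambda^2}<\infty,\qquad
\sigma(\R)=\infty,\qquad
\int\frac{\log\sigma'(\lambda)}{1+\lambda^2}\,\dd\lambda>-\infty .
\end{equation}
The last two conditions say that $V$ is non-differentiable and non-deterministic. Put
\begin{equation}\label{eq:m}
m(b)=b^2\int_0^\infty e^{-bt}v(t)\,\dd t=\frac1\pi\int\frac{b\,\sigma(\dd\lambda)}{b^2+\lambda^2},\qquad \re b>0 .
\end{equation}
The \emph{dual} noise $V^\dagger$ is the noise with $m^\dagger=1/m$, or equivalently $(v*v^\dagger)(t)=t^3/6$. We call $V$ \emph{sectorial} if $\sup|\arg m|<\pi/2$. Since $B^H$ has $m(b)=\Gamma(2H+1)b^{1-2H}$, every non-zero finite linear combination of independent fBms is sectorial. Two experiments are \emph{equivalent} if their likelihood ratio processes have the same laws.

\begin{theorem}\label{thm:main}
Fix $T>0$ and a noise $V$. If $V$ is sectorial, let $\mu\neq0$ be arbitrary. Otherwise let $\mu$ avoid a certain countable set, depending only on $V$ and $T$. For every noise $U$ the following are equivalent.
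\begin{enumerate}
\item[(a)] $I_T^U(\vt)=I_T^V(\vt)$ for all $\vt$ in some open interval.
\item[(b)] On $[0,T]$, $U$ has the law of a multiple of $V$ or of a multiple of $V^\dagger$.
\item[(c)] The partially observed experiments driven by $U$ and $V$ are equivalent.
\end{enumerate}
\end{theorem}

Thus only Brownian motion has the Kalman--Bucy information on a finite interval, and Jost's coincidence is the only one for fBm. In the mixed family $I_T$ determines $H$, because $(t+t^{2H})*(t+t^{2H'})$ is a multiple of $t^3$ only for $H=H'=1/2$. For $H\ne1/2$ the mixed fBm has exactly one partner up to scale, and it lies outside the family. For $H>1/2$ it is the Mittag-Leffler noise with
\[
v^\dagger(t)=\sum_{n\ge0}\frac{(-\Gamma(2H+1))^n\,t^{1+n(2H-1)}}{\Gamma(2+n(2H-1))}.
\]

One might expect the information in $X$ to reveal at least as much about the noise as the information in $Y$. It reveals less.

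\begin{theorem}\label{thm:full}
Let $V$ be fBm or mixed fBm with $H\ne1/2$, and let $T>0$. There are noises $U_1,U_2,\dots$ for which the experiment of observing $X$ on $[0,T]$ is equivalent to the one for $V$, while for every $\mu\neq0$ the functions $I^V_T,I_T^{U_1},I_T^{U_2},\dots$ are pairwise different.
\end{theorem}

The last result describes what remains of the noise as $T\to\infty$. Set
\begin{equation}\label{eq:E}
O(b)=\exp\Bigl\{\frac1{2\pi}\int\frac{b\log\sigma'(\lambda)}{b^2+\lambda^2}\,\dd\lambda\Bigr\},\qquad
E(b)=\frac{m(b)}{O(b)^2},\qquad \kappa(b^2)=\frac{E(b)-1}{2b}.
\end{equation}
For $b>0$, $E(b)\geq1$ is the ratio of the arithmetic and geometric means of the spectrum under a Cauchy law. Its logarithm is the normalised entropy of Bessonov and Denisov \cite{BD}. For fBm, $E\equiv1/\sin\pi H$; this constant also appears in the steady-state error of filtering $X_T$ \cite[Theorem 2.3]{ACKM}. For a function $u$ of $s$, write
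\[
\mathcal T[u]=2\,\frac{u(\alpha^2)-u(\vt^2)}{\mu^2}-u'(\vt^2)-u'(\alpha^2).
\]

\begin{theorem}\label{thm:limit}
For any noise, put $\chi(s)=\log(1+(\sqrt s-\vt)\kappa(s))$ and $q=\kappa e^{-\chi}$. As $T\to\infty$, we have $I_T^V(\vt)=T\mathcal I(\vt)+O(1)$ and
\begin{equation}\label{eq:excess}
I_T^V(\vt)-I_T^{B^{1/2}}(\vt)\longrightarrow
\mathcal D(\vt):=\tfrac12\bigl(q(\vt^2)-q(\alpha^2)\bigr)^2+2\vt\,\mathcal T[\vt\chi'-q].
\end{equation}
The filtering error covariance $\gamma_T$ of the two-dimensional state $\zeta_T$ of Section~\ref{sec:fisher} satisfies
\begin{equation}\label{eq:gammalimit}
(\gamma_T)_{12}\to\frac1{\alpha+\vt}-q(\alpha^2),\qquad
\det\gamma_T\to\frac{4q(\alpha^2)}{\alpha+\vt}.
\end{equation}
For fBm and mixed fBm with $H\ne1/2$, both $\mathcal D(\vt)$ and $q(\alpha^2)$ are strictly positive.
\end{theorem}

So the mixed model is eventually strictly more informative than the Brownian one. Formula \eqref{eq:gammalimit} also corrects the rank-one limit found in \cite{Cai}; see Remark~\ref{rem:correction}.

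Our tools are classical. We use Krein's spaces of entire functions and dual strings \cite{dB,DM}, applied to fBm in \cite{DvZ}, Liv\v sic's characteristic function \cite{Br}, and the discriminant of Hill's equation \cite{MO,MT}. Versions of the determinant \eqref{eq:F} occur for fractional and mixed noise in \cite{KLB,CK}. The new step is to read the noise off the information. The complex poles of $I_T$ give the discriminant, which is all that the fully observed experiment depends on. One further term couples the spectral points $\vt^2$ and $\vt^2+\mu^2$, and it gives the rest.

Section~\ref{sec:canonical} attaches four entire functions to a noise. Section~\ref{sec:fisher} expresses the error covariance and the information through them. Sections~\ref{sec:recovery}, \ref{sec:full} and~\ref{sec:limit} prove the three theorems in turn.

\section{Canonical representation of a general noise}\label{sec:canonical}

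\subsection{The noise and its dual}

Let $\cS$ consist of the restrictions of Schwartz functions to $[0,\infty)$, and $\cS_T$ of those vanishing on $[T,\infty)$. We identify $\varphi\in\cS$ with its Laplace transform $h$ and write
\[
V(h)=\int\varphi\,\dd V,\qquad \|h\|^2=\E|V(h)|^2=\frac1{2\pi}\int|h(i\lambda)|^2\sigma(\dd\lambda).
\]
This norm is continuous on $\cS$. Let $\cH_\infty$ and $\cH=\cH_T$ be the closures of $\cS$ and $\cS_T$. The space $\cH$ contains the transforms of all functions of bounded variation on $[0,T]$, and the reflection $h(z)\mapsto e^{-zT}h(-z)$ is unitary on it.

We use two classical consequences of \eqref{eq:class}; see \cite{DM}. The first is the Szeg\H o--Krein theorem: evaluations in $\re z>0$ are bounded on $\cH_\infty$, with kernel
\begin{equation}\label{eq:Kinf}
K_\infty(b,a)=\frac1{(a+b)\,O(a)O(b)}.
\end{equation}
Our convention is that $K_\infty(\cdot,a)$ represents evaluation at $\bar a$. The second follows by reflection and subharmonicity of $\log|h|$: the elements of $\cH$ are entire functions of exponential type, and evaluations on $\cH$ are locally uniformly bounded in $\mathbb C$. Let $K$ be the kernel of $\cH$. Since $K(\cdot,a)$ is the projection of $K_\infty(\cdot,a)$, it converges to it in norm as $T\to\infty$.

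The local bounds show that, for each $b\in\mathbb C$, the operator
\[
R_bh(z)=\frac{h(z)-h(b)}{b-z},\qquad\text{that is,}\quad \varphi\mapsto\int_t^\infty e^{-b(u-t)}\varphi(u)\,\dd u,
\]
is bounded on $\cH$. Put $J=R_0$. Then $(1+bJ)^{-1}=1-bR_b$ for all $b$, so $J$ is quasinilpotent. Moreover
\begin{equation}\label{eq:XY}
h(b)=\bigl((1+bJ)^{-1}h\bigr)(0),\quad X(h)=V\bigl((1+\vt J)^{-1}h\bigr),\quad Y(h)=W(h)+\mu V(R_\vt h).
\end{equation}

The dual noise exists. Indeed, $1/m$ has positive real part, is real on $(0,\infty)$, and is $o(b)$ there because $\sigma(\R)=\infty$. So it has the form \eqref{eq:m} with an even measure $\sigma^\dagger$. This measure is infinite because $m(b)=o(b)$. Its density is $\sigma'/|m|^2$ and $m$ is outer, so \eqref{eq:class} holds and $O^\dagger=O/m$.

Write $\varepsilon_b(z)=1/(b+z)$ for the transform of $e^{-bt}$, and $S=\frac12\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

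\begin{lemma}\label{lem:dual}
The map $\Lambda\varphi(t)=\int_0^\infty v(u)\varphi''(t+u)\,\dd u$ extends to a unitary operator $\cH\to\cH^\dagger$ which commutes with $J$ and has inverse $\Lambda^\dagger$. For $b>0$,
\begin{equation}\label{eq:Lambda}
(\Lambda h)(b)=2\langle h,\varepsilon_b\rangle-m(b)h(b).
\end{equation}
Define $e_1,e_2\in\cH$ by $\langle h,e_1\rangle=h(0)$ and $\langle h,e_2\rangle=(\Lambda h)(0)$, and let $k=(e_1,e_2):\mathbb C^2\to\cH$. Then
\begin{equation}\label{eq:ranktwo}
J+J^*=kSk^*,
\end{equation}
and $J$ is a Hilbert--Schmidt operator.
\end{lemma}

\begin{proof}
The maps $\Lambda,\Lambda^\dagger,J$ are continuous on $\cS$ and preserve $\cS_T$. The $\varepsilon_a$, $a>0$, span a dense subspace of $\cS$, since a tempered distribution on $[0,\infty)$ is determined by its Laplace transform. On these functions,
\[
\Lambda\varepsilon_a=m(a)\varepsilon_a,\qquad J\varepsilon_a=\varepsilon_a/a,\qquad
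\langle\varepsilon_a,\varepsilon_b\rangle=\frac{m(a)+m(b)}{2(a+b)}.
\]
It follows that $\Lambda^\dagger=\Lambda^{-1}$, that $\Lambda$ is isometric and commutes with $J$, that \eqref{eq:Lambda} holds, and that
\[
2\langle Jg,h\rangle+2\langle g,Jh\rangle=g(0)\overline{\Lambda h(0)}+\Lambda g(0)\overline{h(0)}.
\]
All these identities extend from the span to $\cS$, and then from $\cS_T$ to $\cH$.

By \eqref{eq:ranktwo}, the compression $N$ of $J$ to $e_1^\perp$ is skew-adjoint. By the Schur complement formula, $1+bN$ is invertible whenever $\langle(1+bJ)^{-1}e_1,e_1\rangle=e_1(b)\ne0$. Its kernel always lies in the span of $(1+bJ)^{-1}e_1$. Hence the non-zero spectrum of $N$ consists of simple eigenvalues $-1/b$ with $e_1(b)=0$. They are square summable because $e_1$ has exponential type. Finally, $J-N$ has finite rank.
\end{proof}

By \eqref{eq:XY}, the process $h\mapsto Y^\dagger(\Lambda h)$ has the law of $h\mapsto Y(h)$ for every $\vt$. In other words, the invertible causal map $Y^\dagger\mapsto(v*Y^\dagger)''$ converts one model into the other. For fBm this is Jost's transformation. This proves (b)$\Rightarrow$(c) in Theorem~\ref{thm:main}, and (c)$\Rightarrow$(a) is immediate.

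\subsection{Transfer matrix and discriminant}

Put $P(b)=k^*(1+bJ)^{-1}k$, so that $P_{1j}=e_j(b)$ and $P_{2j}=(\Lambda e_j)(b)$. Let $\Phi(b)=I-bP(b)S$. Throughout, $s=b^2$.

\begin{lemma}\label{lem:ABCD}
There are real entire functions $A,B,C,D$ of $s$, of order at most $1/2$, such that
\[
\Phi(b)=e^{-bT/2}\begin{pmatrix}A&-bB\\-bC&D\end{pmatrix},\qquad A(0)=D(0)=1,\qquad AD-sBC=1 .
\]
The dual noise has the quadruple $(D,C,B,A)$. The functions $bB/A$, $bB/D$, $bC/A$, $bC/D$ have positive real part for $\re b>0$, and all zeros of $A,B,C,D$ are negative. Moreover $\tr(J+J^*)=T$ and
\begin{equation}\label{eq:K}
K(b,a)=2e^{-(a+b)T/2}\,\frac{bB(b^2)A(a^2)+aB(a^2)A(b^2)}{a+b}.
\end{equation}
With $x=BD$, $y=AC$ and the \emph{discriminant} $\Delta=AD+sBC$,
\begin{equation}\label{eq:G}
G(b):=k^*(1+bJ^*)^{-1}(1+bJ)^{-1}k
=e^{-bT}\begin{pmatrix}2x&(e^{bT}-\Delta)/b\\(e^{bT}-\Delta)/b&2y\end{pmatrix}.
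\end{equation}
\end{lemma}

\begin{proof}
Since $J$ and $k$ are real, $P(a)^\top=k^*(1+aJ^*)^{-1}k$. Combining \eqref{eq:ranktwo} with $b(1+aJ^*)+a(1+bJ)-ab(J+J^*)=a+b$ gives
\begin{equation}\label{eq:CD}
S^{-1}-\Phi(b)S^{-1}\Phi(a)^\top=(a+b)\,k^*(1+bJ)^{-1}(1+aJ^*)^{-1}k .
\end{equation}
Reflection preserves $h(0)$ and so fixes $e_1$. Hence $B=\frac12e^{bT/2}e_1(b)$ is even in $b$. The $(1,1)$ entry of \eqref{eq:CD} at $a=-b$ says that $\Phi_{11}/e_1$ is even, so $A=e^{bT/2}\Phi_{11}$ is even too. The map $\Lambda$ sends $(e_1,e_2)$ to $(e_2^\dagger,e_1^\dagger)$. Thus $\Phi^\dagger$ is $\Phi$ with both rows and columns interchanged, which gives the second row and the dual quadruple. The bound on the order holds because $P$ has exponential type.

The $(1,2)$ entry of \eqref{eq:CD} at $a=-b$ is $AD-sBC=1$, and the $(1,1)$ entry for general $a$ is \eqref{eq:K}. Also $\tr(J+J^*)=P_{12}(0)=-2\Phi_{11}'(0)=T$.

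Identity \eqref{eq:CD} remains true when $J$ and $J^*$ are interchanged. This transposes $P$, hence interchanges $A$ and $D$, and gives \eqref{eq:G}. For $a=\bar b$ and $\re b>0$, the diagonal entries in both versions of \eqref{eq:CD} are positive. So $\re(bB\bar A)>0$, and likewise for the other three pairs. In particular there are no zeros outside $(-\infty,0]$. Finally $2B(0)=\|e_1\|^2>0$ and $2C(0)=\|e_2\|^2>0$.
\end{proof}

We record that $2AD=\Delta+1$, $2sBC=\Delta-1$ and $4sxy=\Delta^2-1$. Therefore
\begin{equation}\label{eq:delta}
\det G(b)=4e^{-bT}\delta(s),\qquad\text{where}\quad \delta(s):=\frac{\Delta(s)-\cosh bT}{2s}.
\end{equation}
The function $\delta$ is entire. It is non-negative for $s\ge0$, because $G(b)$ is then a Gram matrix.

\begin{lemma}\label{lem:growth}
For $\re b>0$,
\begin{equation}\label{eq:bound}
|1-e^{-bT}\Delta(b^2)|\le\frac{|b\,E(b)|}{2\re b},
\end{equation}
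and $e^{-bT}\Delta(b^2)\to E(b)/2$ locally uniformly as $T\to\infty$. For fixed $T$ and real $b\to+\infty$,
\begin{equation}\label{eq:weyl}
\log E(b)=o(b),\qquad \frac{D}{bB}=m(b)+O(e^{-bT/2}),\qquad \frac{A}{bC}=\frac1{m(b)}+O(e^{-bT/2}).
\end{equation}
If $V$ is sectorial, then $E$ is bounded.
\end{lemma}

\begin{proof}
The function $E$ is outer with boundary modulus $|m|/\re m$. This gives the last assertion and $\log E(b)=o(b)$.

The $(2,1)$ entry of \eqref{eq:CD} at $a=b$ reads $(1-e^{-bT}\Delta)/b=(\Lambda K(\cdot,b))(b)$. By \eqref{eq:Kinf}, its modulus is at most
\[
\bigl(K_\infty(b,\bar b)K^\dagger_\infty(b,\bar b)\bigr)^{1/2}=\frac{|E(b)|}{2\re b}.
\]
For $b>0$, by \eqref{eq:Lambda}, it tends to $2\varepsilon_b(b)-m(b)K_\infty(b,b)=1/b-E(b)/(2b)$. Vitali's theorem makes the convergence locally uniform.

Splitting $e^{-bt}$ at $t=T$ shows that $\langle e_1,\varepsilon_b\rangle=1/b+O(e^{-bT})$. Now take $h=e_1$ in \eqref{eq:Lambda}, and use $e_1(b)=2e^{-bT/2}B$ and $\Lambda e_1(b)=2(1-e^{-bT/2}D)/b$. This gives $D/b-mB=O(e^{-bT/2})$. Since $B$ is a product over negative zeros, $B(s)\ge B(0)$, and we may divide by $B$. The last relation in \eqref{eq:weyl} is the dual one.
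\end{proof}

\section{Error covariance and Fisher information}\label{sec:fisher}

\subsection{Solution of the Riccati equation}

Define
\[
L(a,s)=1+a(J+J^*)+sJJ^*,\qquad F(a,s)=\det L(a,s),\qquad \gamma(a,s)=k^*L(a,s)^{-1}k .
\]
Subscripts $a$ and $s$ denote partial derivatives.

\begin{proposition}\label{prop:F}
We have
\begin{align}
F(a,s)&=\cosh bT+a\,\frac{\sinh bT}b+(s-a^2)\delta(s)\notag\\
&=\frac{(b+a)^2e^{bT}+(b-a)^2e^{-bT}+2(s-a^2)\Delta(s)}{4s},\label{eq:F}\\
\gamma(a,s)&=\frac1F\begin{pmatrix}2x(s)&F_a\\F_a&2y(s)\end{pmatrix},\qquad \det\gamma=\frac{4\delta}F .\label{eq:gamma}
\end{align}
\end{proposition}

\begin{proof}
Write $L=(1+bJ)(1+bJ^*)+c\,kSk^*$ with $c=a-b$. Since $J$ is quasinilpotent and Hilbert--Schmidt, the regularised determinants of $1+bJ$ and $1+bJ^*$ equal $1$. Their product therefore has Fredholm determinant $e^{b\tr(J+J^*)}=e^{bT}$. Hence
\[
F=e^{bT}\det(I+cSG)=e^{bT}\bigl(1+cG_{12}-\tfrac14c^2\det G\bigr)
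\]
and
\[
\gamma=(I+cGS)^{-1}G=e^{bT}F^{-1}\bigl(G-c(\det G)S\bigr).
\]
Insert \eqref{eq:G} and \eqref{eq:delta}.
\end{proof}

Set $w=\mu^2$, $L_1=L(\vt,\vt^2)$ and $L_2=L(\vt,\alpha^2)=L_1+wJJ^*$. By \eqref{eq:XY}, the covariance operators of $X$ and $Y$ on $\cH$ are $L_1^{-1}$ and
\[
\Sigma=1+wR_\vt^*R_\vt=1+wJ^*L_1^{-1}J .
\]
Given $Y$, the conditional covariance of $V$ is $(1+wR_\vt R_\vt^*)^{-1}$, so that of $X$ is $L_2^{-1}$. The state $\zeta_T=(X(e_1),X(e_2))^\top$ thus has filtering error covariance $\gamma_T=\gamma(\vt,\alpha^2)$.

For mixed fBm this is the state used in \cite{Cai}. Let $M$ be the fundamental martingale and $\psi=\dd t/\dd\langle M\rangle_t$. Since $\E M_TV_t=t$ for $t\le T$, we have $V(e_1)=M_T$. By \cite[Lemma 2.1]{CK}, $J$ acts on $L^2(\dd\langle M\rangle)\cong\cH$ as the Volterra operator with kernel $(\psi(t)+\psi(u))/2$. Comparison with \eqref{eq:ranktwo} gives $V(e_2)=\int_0^T\psi\,\dd M$. So \eqref{eq:gamma} solves the Riccati equation (3.3) of \cite{Cai}.

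\subsection{Exact formula for the information}

Put $f(\vt)=F(\vt,\vt^2+w)$. This is an entire function of exponential type.

\begin{proposition}\label{prop:I}
With $\phi=\log F$ and $\Pi=\gamma(\vt,\vt^2)-\gamma(\vt,\alpha^2)$,
\begin{equation}\label{eq:I}
I_T^V(\vt)=\tfrac14\bigl(\Pi_{11}\Pi_{22}+\Pi_{12}^2\bigr)+2\vt\,\mathcal T\bigl[(\phi_a+\vt\phi_s)(\vt,\cdot)\bigr].
\end{equation}
In particular, $I_T^V$ extends meromorphically to $\mathbb C$, and
\begin{align}
I_T^V&=\tfrac12(f'/f)^2+(\text{an entire function})/f,\label{eq:poles}\\
I_T^V(\vt)&=\Psi(\vt)-\frac{x(\vt^2)\,y(\vt^2+w)+y(\vt^2)\,x(\vt^2+w)}{e^{\vt T}f(\vt)},\label{eq:cross}
\end{align}
where $\Psi$ depends on the noise only through $\Delta$.
\end{proposition}

\begin{proof}
The operator $\Sigma-1$ is non-negative, of trace class and analytic in $\vt$. So the laws of $Y$ are mutually absolutely continuous, and the Gaussian formula $I_T^V=\frac12\tr[(\Sigma^{-1}\dot\Sigma)^2]$ applies. Both $L_1$ and $L_2$ have $\vt$-derivative $\dot L=kSk^*+2\vt JJ^*$. Put
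\[
Z=L_1^{-1}-L_2^{-1}=wL_1^{-1}JJ^*L_2^{-1}=wL_2^{-1}JJ^*L_1^{-1}.
\]
Since $\Sigma J^*L_2^{-1}=J^*L_1^{-1}$, we have $\Sigma^{-1}\dot\Sigma=-wJ^*L_2^{-1}\dot LL_1^{-1}J$. Hence
\[
I_T^V=\tfrac12\tr[(\dot LZ)^2]=\tfrac12\tr[(S\Pi)^2]+2\vt\tr\bigl[(kSk^*+\vt JJ^*)\,ZJJ^*Z\bigr].
\]
From $\partial_sL^{-1}=-L^{-1}JJ^*L^{-1}$ we get $ZJJ^*Z=\mathcal T[L(\vt,\cdot)^{-1}]$. Also $\tr[(kSk^*+\vt JJ^*)L^{-1}]=\phi_a+\vt\phi_s$. This proves \eqref{eq:I}.

The denominators in \eqref{eq:I} are $F(\vt,\vt^2)=e^{\vt T}$ and $f$, each to a power at most two. By \eqref{eq:gamma},
\begin{equation}\label{eq:disc}
4xy=F_a^2+4\delta F .
\end{equation}
Up to a multiple of $1/f$, the terms with $f^{-2}$ therefore sum to
\[
f^{-2}\bigl(\tfrac12F_a^2+2\vt(F_a+\vt F_s)F_s\bigr)=\tfrac12(f'/f)^2 .
\]
This is \eqref{eq:poles}. Finally, $\Delta$ determines $F$ and $xy$. So it determines everything in \eqref{eq:I} except the two cross terms of $\Pi_{11}\Pi_{22}$, which gives \eqref{eq:cross}.
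\end{proof}

\section{Recovery of the noise via the poles of the information}\label{sec:recovery}

\subsection{Zeros of the determinant}

By \eqref{eq:poles}, a simple zero of $f$ is a pole of $I_T^V$. At a multiple zero the two terms could cancel, so we need the following lemma.

\begin{lemma}\label{lem:zeros}
Under the assumptions of Theorem~\ref{thm:main}, all but finitely many zeros $\vt$ of $f$ are simple and satisfy $f(-\vt)\neq0$.
\end{lemma}

\begin{proof}
First let $V$ be sectorial. By \eqref{eq:bound}, evenness, and the Phragm\'en--Lindel\"of principle in $|\re b|\le1$,
\[
|\Delta(b^2)|\le \mathrm{const}\,(1+|b|)\,e^{T|\re b|},\qquad b\in\mathbb C .
\]
For large $|\vt|$ with $\re\vt\ge0$, choose $\alpha=\vt+O(1/|\vt|)$. Then \eqref{eq:F} gives $f(\vt)=e^{\alpha T}(1+O(1/|\vt|))$. So $f$ has finitely many zeros in $\re\vt\geq0$. It remains to show that the zeros with $\re\vt<0$ and $|\vt|>2/T$ are simple.

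For $\re b>0$, the number $(\Delta-1)/(\Delta+1)=(bB/A)(bC/D)$ is finite and not in $(-\infty,0]$. Thus $\Delta\notin[-1,1]$, and $r+1/r=2\Delta(b^2)$ has an analytic root $r(b)$ with $|r|>1$. As for the Floquet multiplier of Hill's equation,
\begin{equation}\label{eq:r}
|r(b)|\ge e^{T\re b},\qquad \re\bigl(r'(b)/r(b)\bigr)\ge0 .
\end{equation}
Indeed, $\log|r|$ is positive and harmonic, and $\log r(b)\geq bT$ for $b>0$ because $\delta\geq0$. The Herglotz representation gives the first inequality. For the second, write
\[
\frac{r'}r=\frac{2\,\partial_b\Delta}{r-1/r}=\frac1\pi\int_0^\pi\frac{\partial_b\Delta(b^2)}{\Delta(b^2)-\cos t}\,\dd t .
\]
The function $\Delta(s)-\cos t$ has order at most $1/2$ and zeros only in $(-\infty,0]$. So the integrand is a sum of terms $2b/(b^2+\lambda)$ with $\lambda\geq0$, each of positive real part.

Now let $\re\vt<0$ and choose $\re\alpha>0$. Then $\alpha$ and $-\vt$ lie in the same quadrant, so $|\alpha-\vt|>|\alpha+\vt|$. With $\rho=\frac{\alpha-\vt}{\alpha+\vt}e^{-\alpha T}$ and $r=r(\alpha)$, formula \eqref{eq:F} becomes
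\[
4\alpha^2f(\vt)=w\,(\rho+r)\Bigl(1+\frac1{\rho r}\Bigr).
\]
By \eqref{eq:r}, $|\rho r|>1$, so $f=0$ means $\rho=-r$. We may use $\alpha$ as a local coordinate. At such a point,
\[
\frac{\dd}{\dd\alpha}(\rho+r)=r\Bigl(\frac{r'}r+T+\frac2\vt\Bigr),
\]
and this is non-zero for $|\vt|>2/T$ by \eqref{eq:r}.

\medskip
Next let $V$ be arbitrary. We have $f(0)>0$ and $f(\vt)-f(-\vt)=2\vt\sinh(\alpha T)/\alpha$. A common zero of $f(\vt)$ and $f(-\vt)$ therefore requires $\alpha^2=-(\pi n/T)^2$ and $w\,\delta(\alpha^2)=(-1)^{n+1}$ for some $n\ge1$. This excludes countably many $w$.

A multiple zero gives a point $(a,s)=(\vt,\vt^2+w)$ of the analytic set
\[
\{F=0,\ F_a+2aF_s=0\}\subset\mathbb C^2 .
\]
This set is a countable union of points and connected smooth complex curves. It suffices to show that $s-a^2$ is constant on each curve. There $0=\dd F=F_s\,\dd(s-a^2)$, so we are done unless $F_s$, and hence $F_a$, vanishes on the whole curve. In that case $xy=0$ on the curve by \eqref{eq:disc}. Then $s$ is constant on it, and the polynomial $F(\cdot,s)$ is zero. By \eqref{eq:F} this requires $\sinh bT=\cosh bT=0$, which is impossible.
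\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to prove (a)$\Rightarrow$(b). Objects belonging to $U$ carry the subscript $U$. By analytic continuation, $I_T^U=I_T^V$ on $\mathbb C$.

\medskip
We first show that $\Delta_U=\Delta$. By \eqref{eq:poles}, each simple zero of $f$ is a pole of $I_T^U$, hence a zero of $f_U$. The difference
\[
f(\vt)-f_U(\vt)=w\,(\delta-\delta_U)(\vt^2+w)
\]
is even, so it also vanishes at the opposite point. By Lemma~\ref{lem:zeros}, there is a polynomial $Q\ne0$ such that
\[
g(\vt)=Q(\vt)\,\frac{f(\vt)-f_U(\vt)}{f(\vt)f(-\vt)}
\]
is entire. As an entire quotient of functions of exponential type, it has exponential type.

Let $\vt$ be real and $\alpha>0$. From $\delta\ge0$ we get $f(\pm\vt)\ge\frac{\alpha\pm\vt}{2\alpha}e^{\alpha T}$, so the denominator is at least $we^{2\alpha T}/(4\alpha^2)$. By \eqref{eq:bound} and \eqref{eq:weyl}, applied to both noises, the numerator is at most $e^{(T+o(1))\alpha}$ in modulus. Thus $g$ decays exponentially on $\R$. A non-zero function of exponential type that is bounded on $\R$ satisfies $\int\log|g(t)|(1+t^2)^{-1}\dd t>-\infty$ \cite{Levin}. Hence $g=0$ and $\Delta_U=\Delta$.

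\medskip
We now recover $A$ and $B$. We know that $x_Uy_U=xy$. Together with \eqref{eq:cross}, this shows that the entire functions $x(s)y(s+w)$ and $y(s)x(s+w)$ have the same sum and product as their analogues for $U$. So $x_U(s)y_U(s+w)$ is identically equal to one of them. Replacing $V$ by $V^\dagger$ interchanges $x$ and $y$ and preserves $\Delta$. We may therefore assume that
\[
x_U(s)\,y_U(s+w)=x(s)\,y(s+w).
\]
This says that the meromorphic function $x_U/x=y/y_U$ has period $w$. Its zeros and poles are all negative, so by periodicity there are none. By Hadamard's theorem, $x_U=cx$ with a constant $c>0$.

Since $A_UD_U=(\Delta+1)/2=AD$, we obtain $B_U/A_U=cB/A$. Both fractions are irreducible, because $AD-sBC=1$. Hence $A_U=A$ and $B_U=cB$, and \eqref{eq:K} gives $K_U=cK$. So the norms on $\cH$ are proportional, and $v_U=v/c$ on $[0,T]$. \qed

\begin{remark}
The restriction on $\mu$ enters only through Lemma~\ref{lem:zeros}. We do not know whether exceptional values really occur for non-sectorial noises.
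\end{remark}

\section{Isospectral noises in the fully observed model}\label{sec:full}

Since $X$ has covariance $L_1^{-1}$, its likelihood ratio with respect to $\vt=0$ is
\[
\exp\tfrac12\bigl(\vt T-\vt\xi_1-\vt^2\xi_2\bigr),
\]
where $\xi_1,\xi_2$ are the quadratic forms in $X$ given by $J+J^*$ and $JJ^*$. Near the origin, $\E_0e^{-(a\xi_1+s\xi_2)/2}=F(a,s)^{-1/2}$. Hence noises with the same $\Delta$ give equivalent fully observed experiments. We construct such noises by exchanging a Dirichlet and a Neumann eigenvalue, an idea taken from the isospectral theory of Hill's equation \cite{MT}.

We need two standard facts. First, let $A,B$ be real entire functions of order less than $1$, positive at $0$, with infinitely many zeros, all negative and none in common. Then $\re(bB/A)>0$ in $\re b>0$ if and only if the zeros are simple and alternate, the one nearest to $0$ belonging to $A$. In that case $B/A$ equals its limit at $+\infty$ plus the sum of its principal parts \cite{Levin}. Second, for such a pair put $\mathcal E(z)=A(z^2)+zB(z^2)$. The space with kernel \eqref{eq:K} consists of the entire $h$ for which $e^{\pm zT/2}h(\pm z)/\mathcal E(z)$ both lie in the Hardy space $H^2$ of the right half-plane. Its squared norm is $\frac1{2\pi}\int|h/\mathcal E|^2(i\lambda)\,\dd\lambda$ \cite{dB}.

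\begin{proof}[Proof of Theorem~\ref{thm:full}]
Let $-a_n,-b_n,-c_n,-d_n$ be the zeros of $A,B,C,D$. By Lemma~\ref{lem:ABCD} they alternate, and there are infinitely many because $\Delta(b^2)\ge\cosh bT$. Thus
\begin{equation}\label{eq:interlace}
0<a_1,d_1<b_1,c_1<a_2,d_2<b_2,c_2<\cdots .
\end{equation}
By \eqref{eq:weyl}, $CD/(AB)=m(b)^2+O(e^{-bT/3})$. For our noises, either $m^2$ or $m^2-1$ is asymptotic to a positive multiple of $b^\beta$ with $0<|\beta|<2$. So $CD/(AB)$ is not a rational function of $b^2$. Consequently there are infinitely many $n$ with $a_n\ne d_n$ or $b_n\ne c_n$. Fix one, and define $(A^\circ,B^\circ,C^\circ,D^\circ)$ accordingly as
\[
(\varrho A,B,C,D/\varrho),\quad\varrho=\frac{1+s/d_n}{1+s/a_n},
\qquad\text{or}\qquad
(A,\varrho B,C/\varrho,D),\quad\varrho=\frac{1+s/c_n}{1+s/b_n}.
\]
This preserves $AD$, $BC$ and \eqref{eq:interlace}. We show that the new quadruple belongs to a noise.

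Neither $\mathcal E$ nor $\mathcal E^\circ$ vanishes in $\re z\ge0$. There $\mathcal E^\circ/\mathcal E=1+(\varrho-1)\tau$, where $\tau$ is $A/\mathcal E$ or $zB/\mathcal E$. The values of $\tau$ lie in the closed disc with diameter $[0,1]$, and $0<\varrho(\infty)<\infty$. So $|\mathcal E^\circ/\mathcal E|$ is bounded above and below. The two spaces therefore coincide as sets and have equivalent norms. In particular $\cS_T$ is dense in the new one.

The even measure $\sigma^\circ=|\mathcal E^\circ(i\lambda)|^{-2}\dd\lambda$ satisfies \eqref{eq:class}. The first condition holds because $h=(1-e^{-(1+z)T})/(1+z)$ lies in $\cH$. The third holds because $e^{zT/2}h/\mathcal E^\circ$ is a non-zero $H^2$ function. The second follows from the equivalence of norms, since $\sigma(\R)=2\pi\lim_{t\to0}v(t)/t^2$. Let $U$ be the noise with spectral measure $\sigma^\circ$. Its kernel is \eqref{eq:K} with $A^\circ,B^\circ$. Taking $a=0$ and then $a=b$ shows that $B_U=B^\circ$ and $A_U=A^\circ$.

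Next, $A^\circ(D_U-D^\circ)=sB^\circ(C_U-C^\circ)$. So $C_U/A^\circ$ and $C^\circ/A^\circ=C/(\varrho A)$ have the same principal parts. Both vanish at $+\infty$, by \eqref{eq:weyl} and because $m$ and $m_U$ are $o(b)$. Hence they are equal. This gives $C_U=C^\circ$, $D_U=D^\circ$ and $\Delta_U=\Delta$.

Varying $n$ gives infinitely many noises with discriminant $\Delta$. Take any two of these noises or $V$. The zeros of their pairs $(A,B)$ differ in at least one place and in only finitely many. Scaling moves no zero, and duality moves infinitely many. So the two are not related as in (b). The second half of the proof of Theorem~\ref{thm:main} uses only equality of the discriminants and $\mu\ne0$. It shows that their functions $I_T$ differ.
\end{proof}

\section{Long-time limits of the covariance and the information}\label{sec:limit}

We now prove Theorem~\ref{thm:limit}.

\subsection{Calculation of the limits}

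By Lemma~\ref{lem:growth} and \eqref{eq:F}, as $T\to\infty$,
\[
e^{-bT}\delta(s)\to\frac{\kappa(s)}{2b},\qquad
e^{-bT}F(a,s)\to\frac{b+a}{2b}\bigl(1+(b-a)\kappa(s)\bigr).
\]
The convergence is locally uniform for $a\in\mathbb C$ and $\re b>0$, so derivatives converge too. Take $a=\vt$ and $b\ge\vt$, and put $p(s)=1/(b+\vt)$. Then \eqref{eq:gamma} gives
\[
\gamma_{12}\to p-q,\qquad\det\gamma\to4pq,\qquad\gamma_{11}\gamma_{22}\to(p+q)^2 .
\]
This proves \eqref{eq:gammalimit}.

To handle the cross terms in \eqref{eq:I}, put $\ell(b)=bB/A$. By \eqref{eq:K} and \eqref{eq:Kinf},
\[
\frac{(\ell(\vt)+\ell(\alpha))^2}{4\ell(\vt)\ell(\alpha)}
=\frac{(\vt+\alpha)^2K(\vt,\alpha)^2}{4\vt\alpha K(\vt,\vt)K(\alpha,\alpha)}\longrightarrow1 ,
\]
so $\ell(\vt)/\ell(\alpha)\to1$. Moreover $\gamma_{11}/\gamma_{22}=x/y=\ell^2(\Delta+1)/(\Delta-1)$ and $\Delta\to\infty$. The values of $\gamma_{11}/\gamma_{22}$ at $\vt^2$ and at $\alpha^2$ are therefore asymptotically equal. Marking values of $p,q$ at these two points by $1$ and $2$, we obtain
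\[
\tfrac14(\Pi_{11}\Pi_{22}+\Pi_{12}^2)\to\tfrac12(p_1-p_2)^2+\tfrac12(q_1-q_2)^2 .
\]
In the second term of \eqref{eq:I}, the part $bT$ of $\phi$ contributes $\vt^2T\,\mathcal T[s^{-1/2}]=T\mathcal I(\vt)$. The part $\log\frac{b+a}{2b}$ does not depend on the noise. The part $\log(1+(b-a)\kappa)$ contributes $2\vt\mathcal T[\vt\chi'-q]$. Since $\kappa=0$ for Brownian motion, \eqref{eq:excess} follows.

\subsection{Sign of the constant term}

Suppose that $\re E\ge1$ in the right half-plane and $E\not\equiv1$. By the Herglotz representation, $\kappa$ is then positive and completely monotone on $(0,\infty)$. In particular $q(\alpha^2)>0$. We show that $\mathcal D>0$.

Replacing $\kappa(s)$ by $\vt\kappa(\vt^2s)$ and $\mu$ by $\mu/\vt$, we may take $\vt=1$. Put $\eta=\sqrt s-1$, $n=(\eta\kappa)'-\kappa$ and $u=\chi'-q=ne^{-\chi}$. Write $\kappa_1=\kappa(1)$, and evaluate all other functions at $s=\alpha^2$. We have $q(1)=\kappa_1$, $u(1)=-\kappa_1/2$ and $u'(1)=(\kappa_1^2-\kappa_1)/4$. Hence
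\[
\mathcal D=\tfrac12(q-2\chi')^2+\kappa_1\Bigl(\frac2w+\frac12-q\Bigr)+e^{-\chi}\Bigl(\frac{4n}w-2n'\Bigr).
\]
Insert
\[
n=\eta\kappa'+\Bigl(\frac1{2\alpha}-1\Bigr)\kappa,\qquad
n'=\eta\kappa''+\Bigl(\frac1\alpha-1\Bigr)\kappa'-\frac\kappa{4\alpha^3},\qquad w=\eta(\alpha+1).
\]
This gives $\mathcal D=\frac12(q-2\chi')^2+e^{-\chi}\mathcal N/(2w)$, where
\begin{align*}
\mathcal N={}&\eta^3\kappa_1\kappa+\frac{\eta^3(\alpha^2+3\alpha+1)}{\alpha^3}\,\kappa
+\frac{\eta^2(\alpha^2+3\alpha+4)}{\alpha(\alpha+1)}\,(-w\kappa')\\
&+\frac{\eta(\alpha^2+2\alpha+5)}{\alpha+1}\,\frac{w^2\kappa''}2
+(\alpha^2+3)\Bigl(\kappa_1-\kappa+w\kappa'-\frac{w^2\kappa''}2\Bigr).
\end{align*}
The last bracket is a Taylor remainder, non-negative because $\kappa'''\le0$. The other terms are non-negative as well, and the first is positive. Thus $\mathcal D>0$.

It remains to check the hypothesis. For fBm, $E\equiv1/\sin\pi H>1$. For mixed fBm, $m(b)=1+\Gamma(2H+1)b^{1-2H}$. The boundary moduli $|O|^2=\re m$ and $|E|=|m|/\re m$ are both strictly increasing in $\lambda>0$ if $H<1/2$, and both strictly decreasing if $H>1/2$. For $b$ in the first quadrant, the imaginary part of $b/(b^2+\lambda^2)$ has the sign of $\lambda-|b|$ and integrates to zero over $\lambda>0$. Therefore the outer functions $O^2$ and $E$ have arguments of the same sign. Their product is $m$, so $|\arg E|\le|\arg m|$. Almost everywhere on the boundary, then,
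\[
\re E\ge|E|\cos\arg m=1 .
\]
Since $E$ is bounded, this holds in the whole half-plane. This completes the proof of Theorem~\ref{thm:limit}. \qed

\medskip
We have not determined the sign of $\mathcal D$ for noises that violate $\re E\geq1$.

\begin{remark}\label{rem:correction}
The proof of Proposition~5.1 in \cite{Cai} identifies the limit of the rescaled covariance as $(\alpha+\vt)^{-1}\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$. The rescaling preserves the determinant, so \eqref{eq:gammalimit} rules this out for every $H\neq1/2$. The reason is that the limiting Riccati equation has a whole line of equilibria, obtained by adding multiples of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. The one compatible with \eqref{eq:gammalimit} has multiple $q(\alpha^2)$. This direction does not enter the limiting filter gain, and Theorem~\ref{thm:limit} confirms the value of $\mathcal I(\vt)$.
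\end{remark}

\end{document}
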